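# THE WORST-CASE RATE OF GMRES WITH A CONSTRAINT PRECONDITIONER HAVING TWO INEXACT BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study full GMRES, in exact arithmetic, for symmetric quasi-definite systems. The preconditioner keeps the off-diagonal blocks and replaces both diagonal blocks by spectrally equivalent ones, so complex eigenvalues may occur. We find the worst-case convergence factor, over all dimensions, coupling blocks and right-hand sides, in closed form. It is the Chebyshev factor of an effective condition number, which is a product of four ratios of sines. It is never smaller than the worst-case factor of preconditioned conjugate gradients on the Schur complement, and we determine when the two agree. They agree when both blocks are underestimated, as in the preconditioner of Bellavia, Gondzio and Morini for nonnegative least squares. For this case we also prove a bound of conjugate-gradient type with explicit constants.

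**1. Introduction.** Consider the linear system $\mathcal Az=f$ and the preconditioner $\mathcal P$, where

$$\mathcal A=\begin{pmatrix}M&B\\B^T&-C\end{pmatrix},\qquad \mathcal P=\begin{pmatrix}\hat M&B\\B^T&-\hat C\end{pmatrix}.\tag{1.1}$$

All blocks are real, $B$ is arbitrary, and $M,\hat M,C,\hat C$ are symmetric positive definite. The quality of $\mathcal P$ is described by four numbers $t=(t_1,t_2,t_3,t_4)$, with $t_j\ge1$ and not all equal to one, such that

$$t_3^{-1}\hat M\preceq M\preceq t_1\hat M,\qquad t_4^{-1}\hat C\preceq C\preceq t_2\hat C.\tag{1.2}$$

Pairs with $t_3=t_4=1$ arise in the Newton-like method for nonnegative least squares of Bellavia, Gondzio and Morini [4, 5]. Two ways of using $\mathcal P$ are discussed in [5, §5]. One is Preconditioned Conjugate Gradients (PCG) on the Schur complement, which is the form taken there by projected conjugate gradients. Its eigenvalues lie in a known interval. The other is a method such as GMRES on the full system. Correcting [4], the authors point out that the eigenvalues of $\mathcal P^{-1}\mathcal A$ may then be complex, and they enclose them in a half disc. We ask what these complex eigenvalues cost: how much slower than PCG can GMRES be with the same preconditioner?

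When only one diagonal block is changed the spectrum is real, and this case has been studied in detail [1, 9, 10, 14]. For inexact constraint preconditioners, eigenvalue bounds are given in [3, 5, 16]. Eigenvalues alone do not control GMRES [13]. General residual bounds follow from the field of values, now with the constant 2 [8], and such bounds have been adapted to block preconditioners [7]. We know of no sharp convergence factor for (1.1)–(1.2) when the spectrum is complex.

Let $\rho(\kappa)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The worst-case factor of PCG is $\rho(\kappa_S)$, where

$$\kappa_S=\max\{t_1,t_4\}\,\max\{t_2,t_3\}.\tag{1.3}$$

We prove that the worst-case factor of full GMRES is $\rho(\kappa_*)$, where

$$\kappa_*=\prod_{j=1}^4\frac{\sin(h(x_j+1))}{\sin(hx_j)},\qquad x_j=\frac1{t_j-1},\qquad h=\frac{\pi}{2+x_1+x_2+x_3+x_4}.\tag{1.4}$$

If some $t_j$ equal one, then $x_j=\infty$ and (1.4) is replaced by its limit:

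$$\kappa_*=\begin{cases}t_1t_2t_3t_4\,\dfrac{\sigma+1}{\sigma+2}&\text{if exactly one }t_j\text{ equals }1,\\[2mm] t_1t_2t_3t_4&\text{if two or more do,}\end{cases}\tag{1.5}$$

where $\sigma$ is the sum of the finite $x_j$. For the preconditioner of [5] this gives $\kappa_*=\kappa_S=t_1t_2$, so the complex eigenvalues cost nothing in the worst-case rate. For other choices of $t$, the number $\kappa_*$ can be of order $\kappa_S^2$.

Several of our tools are known. Reading a convergence factor from a conformal map is classical [11], and was recently used for min-max problems in [17]. Spectra formed by a disc and segments appear in the study of ADMM in [19]. Faber polynomials of a matrix were bounded through positivity by Beckermann [2]. Restoring positivity by an analytic multiplier is an idea from feedback theory [20].

Section 2 describes the two solvers, and Section 3 the eigenvalue region and its conformal map. The convergence factor is established and compared with that of PCG in Section 4. Section 5 gives the explicit bound for underestimated blocks, which is applied to nonnegative least squares in Section 6.

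**1.1. Notations.** Unmarked norms are Euclidean, and $\|v\|_H^2=v^THv$. The open unit disc is $\mathbb D$. The set $\Pi_k$ consists of the real polynomials $p$ of degree at most $k$ with $p(0)=1$. Exact arithmetic is assumed throughout.

**2. The two solvers.** PCG is applied to the Schur complement $\mathcal F=M+BC^{-1}B^T$ with preconditioner $\mathcal G=\hat M+B\hat C^{-1}B^T$. A solve with $\mathcal G$ amounts to a solve with $\mathcal P$. By (1.2), the eigenvalues of $\mathcal G^{-1}\mathcal F$ lie in

$$\big[\,1/\max\{t_2,t_3\},\ \max\{t_1,t_4\}\,\big].$$

Hence $k$ steps reduce the $\mathcal F$-norm of the error by a factor of at most $2\rho(\kappa_S)^k$. For scalar blocks with $\hat M=\hat C=1$, the eigenvalue is $(M+B^2/C)/(1+B^2)$. Direct sums therefore realize any finite spectrum inside the interval, and $\rho(\kappa_S)$ is the exact worst-case factor.

We use GMRES with right preconditioning, in the norm defined by the inverse of $\mathcal H=diag(\hat M,\hat C)$. Its residuals satisfy

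$$\|r_k\|_{\mathcal H^{-1}}=\min_{p\in\Pi_k}\|p(\mathcal A\mathcal P^{-1})r_0\|_{\mathcal H^{-1}}.$$

Let $\omega_k(t)$ be the supremum of $\|r_k\|_{\mathcal H^{-1}}/\|r_0\|_{\mathcal H^{-1}}$ over all $r_0\neq0$ and all pairs (1.1), of any size, that satisfy (1.2).

With $J=diag(I,-I)$, the change of variables $r\mapsto J\mathcal H^{-1/2}r$ turns this norm into the Euclidean one, and turns $\mathcal A\mathcal P^{-1}$ into

$$X=I+KP^{-1},\qquad P=\begin{pmatrix}I&\tilde B\\-\tilde B^T&I\end{pmatrix},\qquad K=\begin{pmatrix}K_1&0\\0&K_2\end{pmatrix}.\tag{2.1}$$

Here $\tilde B=\hat M^{-1/2}B\hat C^{-1/2}$, $K_1=\hat M^{-1/2}M\hat M^{-1/2}-I$ and $K_2=\hat C^{-1/2}C\hat C^{-1/2}-I$. Condition (1.2) says that the spectra of the symmetric matrices $K_1$ and $K_2$ lie in

$$I_1=\Big[-\frac1{1+x_3},\frac1{x_1}\Big],\qquad I_2=\Big[-\frac1{1+x_4},\frac1{x_2}\Big],$$

respectively. We call such matrices $X$ *admissible*. Note that $\|P^{-1}\|\le1$, and that a direct sum of admissible matrices is admissible after a permutation.

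**3. The eigenvalue region.** We write the spectral variable as $\lambda=1+1/w$, so that

$$\lambda I-X=w^{-1}(P-wK)P^{-1}.$$

The points $\lambda=\infty$ and $\lambda=0$ correspond to $w=0$ and $w=-1$. Set

$$c_+=\frac{x_1+x_2}2,\qquad c_-=-1-\frac{x_3+x_4}2,$$

and let $\Omega=\Omega(t)$ be the strip $c_-<\operatorname{Re}w<c_+$ with the real rays

$$w\ge\min\{x_1,x_2\},\qquad w\le-1-\min\{x_3,x_4\}$$

removed. Infinite values impose no condition. The domain $\Omega$ is star-shaped about $0$, contains $-1$, and is not the whole plane.

The set $\Lambda=\{1\}\cup\{1+1/w:w\notin\Omega\}$ is compact. It consists of a real interval and at most two discs, which pass through the point 1.

The first lemma uses the standard argument behind the quadratic numerical range [18]; compare [6] and the proof of [5, Theorem 5.1].

LEMMA 3.1. *For $w\in\Omega$, the compact convex set*

$$\mathcal C(w)=\{s(1-aw)+(1-s)(1-e\bar w):\ s\in[0,1],\ a\in I_1,\ e\in I_2\}$$

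*contains 1 and does not contain 0. The matrix $P-wK$ is nonsingular for $w\in\Omega$, so the spectrum of every admissible $X$ lies in $\Lambda$. Every point of $\partial\Lambda$ is an eigenvalue of an admissible $2\times2$ matrix.*

*Proof.* The set $\mathcal C(w)$ is the convex hull of two segments through 1. Suppose that $saw+(1-s)e\bar w=1$. If $w$ is real, then $1/w\in I_1\cup I_2$, so $w$ lies on a removed ray. If $w$ is not real, then

$$sa=(1-s)e=\frac1{2\operatorname{Re}w}.$$

Thus $a$ and $e$ have the same sign and $2\operatorname{Re}w=1/a+1/e$. This forces $\operatorname{Re}w\ge c_+$ or $\operatorname{Re}w\le c_-$. In both cases $w\notin\Omega$.

Now let $(u,v)$ be a unit null vector of $P-wK$. For some $a\in I_1$ and $e\in I_2$,

$$(1-aw)\|u\|^2+u^*\tilde Bv=0,\qquad (1-ew)\|v\|^2-\overline{u^*\tilde Bv}=0.$$

Adding the conjugate of the second equation to the first gives $0\in\mathcal C(w)$. Hence $w\notin\Omega$.

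For scalar blocks, $\det(P-wK)=(1-aw)(1-ew)+\tilde B^2$. If $w$ lies on a removed ray, take $\tilde B=0$ and let $a$ or $e$ equal $1/w$. If $\operatorname{Re}w=c_+$, take $a=1/x_1$ and $e=1/x_2$. Then $(1-aw)(1-ew)=-ae|x_1-w|^2$, and a real $\tilde B$ makes the determinant vanish. The line $\operatorname{Re}w=c_-$ is treated in the same way, using the left endpoints of $I_1$ and $I_2$. Finally, $K=0$ gives $\lambda=1$. □

Let $\zeta:\Omega\to\mathbb D$ be a conformal map with $\zeta(0)=0$.

LEMMA 3.2. *With $\kappa_*$ given by (1.4)–(1.5), we have $|\zeta(-1)|=\rho(\kappa_*)$.*

*Proof.* Assume first that all $x_j$ are finite. Since $2h(c_+-c_-)=\pi$, the function $\chi(w)=\cos(2h(c_+-w))$ maps the strip conformally onto the plane slit along $(-\infty,-1]$ and $[1,\infty)$. It is increasing on $(c_-,c_+)$. Therefore it maps $\Omega$ onto the plane slit along

$$\big(-\infty,-\cos(h(x_3-x_4))\big]\quad\text{and}\quad\big[\cos(h(x_1-x_2)),\infty\big).$$

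It follows that

$$\Phi(w)=\frac{\cos(h(x_1-x_2))-\chi(w)}{\cos(h(x_3-x_4))+\chi(w)}=\frac{\sin(h(x_1-w))\,\sin(h(x_2-w))}{\sin(h(x_3+1+w))\,\sin(h(x_4+1+w))}$$

maps $\Omega$ conformally onto $\mathbb C\setminus(-\infty,0]$, and $\Phi(0)>0$. Up to a rotation, then,

$$\zeta=\frac{1-\sqrt{\Phi/\Phi(0)}}{1+\sqrt{\Phi/\Phi(0)}}.$$

The claim follows because $\Phi(-1)/\Phi(0)$ is the product (1.4).

As some $x_j$ increases to infinity, the domains increase to the one defined by $x_j=\infty$. By Carathéodory's kernel theorem [15, §1.4], the normalized conformal maps converge. When one $x_j$ tends to infinity, we have $h\to0$, and its factor in (1.4) is

$$\frac{\sin(h(\sigma+1))}{\sin(h(\sigma+2))}\to\frac{\sigma+1}{\sigma+2}.$$

Each other factor tends to $(x_i+1)/x_i=t_i$. This gives the first line of (1.5), and further limits give the second. □

**4. The convergence factor of GMRES.** Admissible matrices need not be diagonalizable, so the eigenvalue region does not by itself give an upper bound. We obtain one from the following form of Carathéodory's coefficient inequality.

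LEMMA 4.1. *Let $G(\zeta)=\sum_jG_j\zeta^j$ be a matrix function analytic in $\mathbb D$, with $G+G^*\succeq0$ and $\|G_0\|\le1$. For every scalar polynomial $b(\zeta)=\sum_jb_j\zeta^j$,*

$$\Big\|\sum_jb_jG_j\Big\|\le2\max_{|\zeta|=1}|b(\zeta)|+|b_0|.$$

*In particular, $\|G_j\|\le2$ for $j\ge1$.*

*Proof.* For $r<1$,

$$\sum_jb_jr^jG_j+b_0G_0^*=\frac1{2\pi}\int_0^{2\pi}b(e^{-i\varphi})\,(G+G^*)(re^{i\varphi})\,d\varphi.$$

The matrix weight is positive semidefinite and has mean $G_0+G_0^*\preceq2I$. By the Cauchy–Schwarz inequality, the right-hand side has norm at most $2\max|b|$. Let $r\to1$. □

THEOREM 4.1. *Let $\rho=\rho(\kappa_*)$. There is a constant $c$, depending only on $t$, such that*

$$\rho^k\le\omega_k(t)\le c\,\log(k+2)\,\rho^k,\qquad k\ge0.\tag{4.1}$$

*Proof.* We begin with the lower bound. Regard $\zeta$ as a function of $\lambda$ on the complement of $\Lambda$ in the Riemann sphere, and let $\nu$ be the harmonic measure of this domain at $\lambda=0$. For $p\in\Pi_k$, the function $p\zeta^k$ is analytic there, including at infinity, and its modulus has boundary values $|p|$. Subharmonicity and Lemma 3.2 give

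$$\rho^{2k}\le\int|p|^2\,d\nu.$$

By Carathéodory's theorem on convex hulls, there is a probability measure $\sum_i\eta_i\delta_{\lambda_i}$, finitely supported on $\partial\Lambda$, that has the same moments $\lambda^j\bar\lambda^l$ as $\nu$ for $j,l\le k$. By Lemma 3.1, $\lambda_i$ is an eigenvalue of an admissible matrix $X_i$, with a unit eigenvector $v_i$. Set

$$X=\bigoplus_i(X_i\oplus X_i),\qquad r_0=\bigoplus_i\sqrt{\eta_i}\,(\operatorname{Re}v_i,\operatorname{Im}v_i).$$

Then $\|r_0\|=1$, and $\|p(X)r_0\|^2=\sum_i\eta_i|p(\lambda_i)|^2\ge\rho^{2k}$ for all $p\in\Pi_k$.

For the upper bound we first construct a multiplier that depends only on $t$. By Lemma 3.1, $\mathcal C(w)$ does not meet $(-\infty,0]$, and the principal arguments of its points differ by less than $\pi$. Consider the four bounded harmonic functions

$$\arg(1-aw),\qquad-\arg(1-ew),$$

where $a$ and $e$ are endpoints of $I_1$ and $I_2$. Let $L$ be their maximum minus $\pi/2$, and let $U$ be their minimum plus $\pi/2$. Then $L$ is subharmonic, $U$ is superharmonic, and $L\le U$ in $\Omega$.

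The Poisson integral of $L$ over the level curve $|\zeta|=r$ lies between $L$ and $U$, and it increases with $r$. Its limit as $r\to1$ is a harmonic function $\vartheta$ with $L\le\vartheta\le U$. Choose $F$ analytic in $\Omega$ with $\operatorname{Im}F=\vartheta$ and $\operatorname{Re}F(0)=0$, and put $\theta=e^F$. Then

$$\operatorname{Re}\big(\theta^{-1}(1-aw)\big)\ge0,\qquad\operatorname{Re}\big(\theta\,(1-ew)\big)\ge0.\tag{4.2}$$

These inequalities hold at the endpoints by construction, and for all $a\in I_1$, $e\in I_2$ by linearity. Taking $e=0$ shows that $\operatorname{Re}\theta\ge0$.

Let $X$ be admissible and let $D=diag(e^{-F/2}I,e^{F/2}I)$. The matrix

$$Y=D(P-wK)D=\begin{pmatrix}\theta^{-1}(I-wK_1)&\tilde B\\-\tilde B^T&\theta(I-wK_2)\end{pmatrix}$$

is nonsingular by Lemma 3.1, and $Y+Y^*\succeq0$ by (4.2). From now on we regard all functions of $w$ as functions of $\zeta\in\mathbb D$. Since $D$ is unitary at $\zeta=0$, the function $G=Y^{-1}$ satisfies the hypotheses of Lemma 4.1.

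Put $g=\theta/(1+\theta)^2$. Each block of $g(P-wK)^{-1}=gDGD$ is a block of $mG$, where $m$ is one of $g/\theta$, $g$, $g\theta$. These three functions are bounded by 1, because $|1+\theta|\ge\max\{1,|\theta|\}$. By the classical estimate of the Lebesgue constants, their Taylor sums of degree $k$ are $O(\log(k+2))$ on the unit circle.

Apply Lemma 4.1 with $b_j=m_{k-j}$, $0\le j\le k$. It shows that the $k$th Taylor coefficient of $g(P-wK)^{-1}$ has norm $O(\log(k+2))$, with an absolute constant.

Now define polynomials $f_k$, of degree at most $k$ and depending only on $t$, by the expansion near $\zeta=0$

$$\zeta\,g(\zeta)\,\frac{\lambda-1}{1-w(\zeta)(\lambda-1)}=\sum_{k\ge1}f_k(\lambda)\zeta^k.$$

For $\lambda=X$ the left-hand side equals $\zeta gK(P-wK)^{-1}$. Thus $\|f_k(X)\|\le c_1\log(k+2)$, where $c_1$ depends only on $t$.

For $\lambda=0$ it equals $-\zeta g/(1+w)$. Its only singularity in $\mathbb D$ is a simple pole at the point $\zeta(-1)$, which has modulus $\rho$. Hence $|f_k(0)|\rho^k$ tends to a positive limit.

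Taking real parts of the coefficients of $f_k/f_k(0)$ gives a polynomial in $\Pi_k$, and it does not increase the norm at the real matrix $X$. This proves (4.1) for $k\ge k_0(t)$. For smaller $k$, use $\omega_k\le1$. □

We can now compare the two solvers.

COROLLARY 4.1. *The numbers $\kappa_S$ and $\kappa_*$ have the following properties.*

*(i) $\kappa_*\ge\kappa_S$, with equality if and only if $\min\{t_1,t_4\}=\min\{t_2,t_3\}=1$.*

*(ii) $(2/\pi)^4\,t_1t_2t_3t_4\le\kappa_*\le t_1t_2t_3t_4$. The constant on the left is best possible. Equality holds on the right if and only if at least two of the $t_j$ equal one.*

*(iii) If all $t_j$ are equal, then $\rho(\kappa_*)=\sin\big(\tfrac\pi2\rho(\kappa_S)\big)$.*

*Proof.* (i) Obtain $t'$ from $t$ by replacing the smaller entry in each of the pairs $(t_1,t_4)$ and $(t_2,t_3)$ by 1. Then $\kappa_*(t')=\kappa_S(t)$ by (1.5), and $\Omega(t)\subset\Omega(t')$. The domain $\Omega$ determines the unordered pairs $\{x_1,x_2\}$ and $\{x_3,x_4\}$, so the inclusion is strict unless $t=t'$. Schwarz's lemma and Lemma 3.2 give the claim.

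(iii) Let $t_j=s$ and $x=1/(s-1)$. Then $hx+h(x+1)=\pi/2$ and $2hx=\pi/(s+1)$. Therefore

$$\kappa_*=\cot^4\frac{\pi}{2(s+1)},\qquad\rho(\kappa_*)=\cos\frac\pi{s+1},\qquad\rho(\kappa_S)=\frac{s-1}{s+1}.\tag{4.3}$$

(ii) If some $t_j$ equals one, the statement is clear from (1.5). Otherwise put $\ell(y)=\log(\sin y/y)$ and $y_j=hx_j$. Then $\sum_jy_j=\pi-2h$, $0<h<\pi/2$, and

$$\log\frac{\kappa_*}{t_1t_2t_3t_4}=\sum_{j=1}^4\big[\ell(y_j+h)-\ell(y_j)\big].$$

The product formula for the sine shows that $\ell'<0$, $\ell''\le-1/3$ and $\ell'''\le0$ on $(0,\pi)$. So the sum is negative, and it is concave in $(y_1,\dots,y_4)$. Its minimum over the simplex $y_j\ge0$, $\sum_j y_j=\pi-2h$ is attained at a vertex, where it equals

$$3\ell(h)+\log\frac{\pi/2-h}{(\pi-h)\cos h}\ \ge\ 3\ell(h)-\log(\pi-h).$$

The last function is concave on $[0,\pi/2]$, since its second derivative is at most $-1+4/\pi^2$. Its endpoint values are $-\log\pi$ and $4\log(2/\pi)$, and the second is the smaller. Letting $s\to\infty$ in (4.3) shows that the constant is best possible. □

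By (i), GMRES matches PCG in exactly four situations: both blocks are underestimated, both are overestimated, $\hat M=M$, or $\hat C=C$. The first two are the ones in which complex eigenvalues occur.

By (ii), GMRES is governed by the product of the block condition numbers $t_1t_3$ and $t_2t_4$. As long as these are fixed, the choice of $t$ changes $\sqrt{\kappa_*}$ by a factor of at most $\pi^2/4$. For PCG, the best choice leaves only the larger of the two condition numbers. The gap can be quadratic. In case (iii), as $s\to\infty$, the worst-case number of steps per unit of $\log(1/\varepsilon)$ behaves like $2s^2/\pi^2$ for GMRES and like $s/2$ for PCG.

**5. An explicit bound for underestimated blocks.** In this section

$$t=(1+\alpha,\,1+\beta,\,1,\,1),\qquad\alpha,\beta>0,$$

so that $0\preceq K_1\preceq\alpha I$ and $0\preceq K_2\preceq\beta I$. The region $\Lambda$ is the union of the interval $[1,1+\max\{\alpha,\beta\}]$ and the disc with diameter $[1,1+2\alpha\beta/(\alpha+\beta)]$. The multiplier is now explicit, and this allows us to remove the logarithm from (4.1).

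THEOREM 5.1. *Let $\kappa=(1+\alpha)(1+\beta)$, $\rho=\rho(\kappa)$ and $T=K^{1/2}P^{-1}K^{1/2}$. For each $k\ge0$ there is $p_k\in\Pi_k$, depending only on $\alpha$, $\beta$ and $k$, such that*

$$\|p_k(I+T)\|\le105\,\rho^k\tag{5.1}$$

*for all admissible data. Consequently,*

$$\rho^k\le\omega_k(t)\le105\,\max\{\alpha,\beta\}\,\rho^{k-1},\qquad k\ge1.\tag{5.2}$$

*Proof.* After exchanging the blocks if necessary, we have $\alpha\ge\beta$. Then $x_1=1/\alpha\le x_2=1/\beta$ and $\Omega=\{\operatorname{Re}w<c_+\}\setminus[x_1,\infty)$. Using principal roots, define

$$\theta=\Big(\frac{x_1-w}{x_2-w}\Big)^{1/2},\qquad\phi=\big((1-\alpha w)(1-\beta w)\big)^{1/2}=\sqrt{\alpha\beta}\,(x_2-w)\,\theta.$$

If $\alpha>\beta$, then $\theta$ maps $\Omega$ conformally onto the half disc $\{|\theta|<1,\ \operatorname{Re}\theta>0\}$. If $\alpha=\beta$, then $\theta\equiv1$. Since

$$\phi^2=\alpha\beta\big[(c_+-w)^2-(x_2-x_1)^2/4\big],$$

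the function $\phi$ maps $\Omega$ conformally onto the right half-plane, with $\phi(0)=1$ and $\phi(-1)=\sqrt\kappa$. We may therefore take $\zeta=(1-\phi)/(1+\phi)$.

Regard $w$, $\theta$ and $\phi$ as functions of $\zeta$, and let a prime denote $d/d\zeta$. From $d\phi/dw=-\sqrt{\alpha\beta}\,(1+\theta^2)/(2\theta)$ and $-2\zeta\phi'=1-\phi^2$ we get

$$(1+\theta^2)\,\zeta w'=\frac{\theta\,(1-\phi^2)}{\sqrt{\alpha\beta}}.\tag{5.3}$$

Define real polynomials $f_k$, of degree at most $k$ and with $f_k(0)=0$, by

$$(1+\theta^2)\,\zeta w'\,\frac{\gamma}{1-w\gamma}=\sum_{k\ge1}f_k(\gamma)\,\zeta^k.\tag{5.4}$$

Up to additive constants, these are weighted Faber polynomials. The weight $1+\theta^2$ vanishes where the interval meets the disc. We claim that

$$\|f_k(T)\|\le c_0:=(4+\pi)^2.\tag{5.5}$$

By continuity, we may assume that $K$ is nonsingular. Then

$$T^{-1}=\begin{pmatrix}x_1I+N_1&V\\-V^T&x_2I+N_2\end{pmatrix},$$

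with $N_1,N_2\succeq0$ and $V$ real. Let $\Theta=diag(I,\theta I)$. Since $\theta^2(x_2-w)=x_1-w=\theta\phi/\sqrt{\alpha\beta}$, we have

$$\Theta(T^{-1}-wI)\Theta=\frac{\theta}{\sqrt{\alpha\beta}}(\phi I+Z),\qquad Z=\sqrt{\alpha\beta}\begin{pmatrix}\theta^{-1}N_1&V\\-V^T&\theta N_2\end{pmatrix}.$$

Here $Z+Z^*\succeq0$, so $\phi I+Z$ is nonsingular. The function $G=(I+\phi Z)(\phi I+Z)^{-1}$ equals $I$ at $\zeta=0$, and

$$(\phi I+Z)^*(G+G^*)(\phi I+Z)=2\operatorname{Re}\phi\,(I+Z^*Z)+(1+|\phi|^2)(Z+Z^*)\succeq0.$$

By (5.3) and (5.4),

$$\sum_{k\ge1}f_k(T)\zeta^k=(1-\phi^2)\,\Theta(\phi I+Z)^{-1}\Theta=\Theta\,(G-\phi I)\,\Theta.\tag{5.6}$$

Lemma 4.1, applied to $G$ and to $\phi$, shows that every Taylor coefficient of $G-\phi I$ has norm at most 4.

To handle $\Theta$ we use a consequence of Hardy's inequality [12, Chapter 3]. If $\sum_j\theta_j\zeta^j$ maps $\mathbb D$ conformally onto the interior of a rectifiable Jordan curve of length $l$, then $\sum_{j\ge1}|\theta_j|\le l/2$. The half disc has perimeter $\pi+2$, so the norms of the Taylor coefficients of $\Theta$ sum to at most $2+\pi/2$. This is trivially true also when $\theta\equiv1$. Hence (5.6) gives $\|f_k(T)\|\le4(2+\pi/2)^2$, which is (5.5).

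Next we bound $|f_k(-1)|$ from below. For $w_0\in\Omega\setminus\{0\}$ and $|\zeta(w_0)|<r<1$, the residue theorem and (5.4) give

$$E(w_0):=f_k(1/w_0)-\frac{1+\theta(w_0)^2}{\zeta(w_0)^k}=\frac1{2\pi i}\int_{|\zeta|=r}\frac{(1+\theta^2)\,w'}{w_0-w}\,\frac{d\zeta}{\zeta^k}.$$

The integral shows that $E$ is analytic in all of $\Omega$, including at $0$.

The matrices $T$ and $X-I$ have the same eigenvalues. By Lemma 3.1 and (5.5), $|f_k(\gamma)|\le c_0$ whenever $1+\gamma\in\partial\Lambda$. Since $|\theta|\le1$, the maximum principle gives $|E|\le c_0+2$ in $\Omega$. At $w_0=-1$ the value of $\theta$ is real and $|\zeta|=\rho$. Therefore

$$|f_k(-1)|\ge\rho^{-k}-c_0-2.$$

If $\rho^{-k}\ge2c_0+2$, put $p_k(\lambda)=f_k(\lambda-1)/f_k(-1)$. Then

$$\|p_k(I+T)\|\le\frac{c_0}{\rho^{-k}-c_0-2}\le(2c_0+2)\rho^k.$$

Otherwise $p_k=1$ satisfies the same final bound. As $2c_0+2<105$, this proves (5.1).

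Finally, $(1-\lambda)p_{k-1}(\lambda)\in\Pi_k$ and

$$(I-X)\,p_{k-1}(X)=-K^{1/2}\,p_{k-1}(I+T)\,K^{1/2}P^{-1}.$$

This gives the upper bound in (5.2). The lower bound is that of Theorem 4.1. □

The factor $\max\{\alpha,\beta\}$ in (5.2) comes from the choice of norm. Let $\mathcal K=diag(M-\hat M,\,C-\hat C)$. Since $K^{1/2}P^{-1}p(X)=p(I+T)K^{1/2}P^{-1}$, estimate (5.1) says that

$$\min_{p\in\Pi_k}\|\mathcal P^{-1}p(\mathcal A\mathcal P^{-1})r_0\|_{\mathcal K}\le105\,\rho^k\,\|\mathcal P^{-1}r_0\|_{\mathcal K}.$$

In this seminorm the conjugate-gradient bound therefore holds with an absolute constant in place of 2.

**6. Application to nonnegative least squares.** We use the notation of [5, §5] and drop the Newton iteration index. The reduced augmented system and its preconditioner have the form (1.1), with

$$\hat M=I,\quad M=I+Q,\quad B=A_1(S)_1,\quad\hat C=((\mu I+\Delta)S^2)_1,\quad C=\hat C+(WE)_1.$$

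The matrices $Q$ and $WE$ are positive semidefinite. The diagonal matrices $S$ and $\Delta$ have entries in $[0,1]$, and $\tau\in(0,1)$ is the threshold that selects the columns $A_1$.

COROLLARY 6.1. *Let $\Delta$ be chosen by [5, (5.13)]. Let $\alpha>0$ satisfy $\alpha\ge\|A_2(S)_2\|^2/\tau$, and put*

$$\beta=\frac1{1-\tau},\qquad\kappa=(1+\alpha)\,\frac{2-\tau}{1-\tau}.$$

*Every nonreal eigenvalue $\lambda$ of $\mathcal P^{-1}\mathcal A$ satisfies $|\lambda-1|<2/(1-\tau)$. Moreover, full right-preconditioned GMRES in the Euclidean norm, applied to the system [5, (5.16)] from the zero vector, satisfies*

$$\|r_k\|\le105\,\sqrt{1+\mu}\,\max\{\alpha,\beta\}\,\rho(\kappa)^{k-1}\|r_0\|,\qquad k\ge1.$$

*Proof.* The inequalities $Q\preceq\alpha I$ and $(WE)_1\preceq\beta\hat C$ are established in the proof of [5, Corollary 5.1], so Section 5 applies. The disc in $\Lambda$ has diameter less than $2\beta$, which gives the first claim.

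The second block of $r_0$ is zero and $\hat M=I$, so $\|r_0\|_{\mathcal H^{-1}}=\|r_0\|$. Also $\|\mathcal H\|\le1+\mu$, so $\|r\|\le\sqrt{1+\mu}\,\|r\|_{\mathcal H^{-1}}$ for every $r$. Now apply (5.2). □

For $\alpha=\|A_2(S)_2\|^2/\tau$, the number $\kappa$ is exactly the ratio of the two eigenvalue bounds given for PCG in [5, Theorem 5.2]. The bound on the nonreal eigenvalues does not involve $A$ at all.

One might try to help GMRES by making the spectrum real. This can be done by multiplying $\hat C$ by $1+\beta$ in the preconditioner only, which gives $t=(1+\alpha,1,1,1+\beta)$. By (1.5), the worst-case factor of GMRES does not change. By (1.3), however, $\kappa_S$ drops from $(1+\alpha)(1+\beta)$ to $\max\{1+\alpha,1+\beta\}$. This matters most when the factorization is frozen, since the rule [5, (7.3)] lets $\beta$ grow to about 100. If in addition $\alpha\ge\beta$, the modification divides $\sqrt{\kappa_S}$ by about ten.

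**7. Conclusions.** For constraint preconditioners described by the bounds (1.2), the worst-case convergence factor of full GMRES is $\rho(\kappa_*)$, with $\kappa_*$ given by (1.4)–(1.5). When both blocks are underestimated, as in [5], it equals the factor of PCG on the Schur complement. It is never smaller than that factor, and outside the four cases of Corollary 4.1(i) it is strictly larger.

The lower bounds range over all matrices satisfying (1.2) and all right-hand sides. We do not claim that the extremal systems occur in a run of the method of [5]. We have not tried to optimize the constant 105, and we do not determine whether the logarithm in (4.1) can be removed for every $t$.
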